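\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}

\DeclareMathOperator{\Avg}{Avg}
\DeclareMathOperator{\diag}{diag}
\newcommand{\MId}{\mathbf{I}}
\newcommand{\MZero}{\mathbf{0}}
\newcommand{\Complex}{\mathbb{C}}

\begin{document}

\title{Symmetric Periodic Flocks with Distinct Agents:\\
A Short Proof of the Low-Frequency Expansion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns a ring of agents governed by second order linear equations.
Each agent responds equally to its two neighbors, with its own positive position weight
and its own non-negative velocity weight.
The weights repeat with a fixed but arbitrary period.
Lyons and Veerman expanded, to second order, the two curves of eigenvalues that leave the origin,
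and so obtained the velocity and the damping of long waves.
Their proof computes coefficients of the characteristic polynomial one at a time.

We give a short proof of their theorem in which no determinant is evaluated.
After a diagonal rescaling, all the row sums and column sums of the characteristic matrix
vanish to second order.
It follows that the characteristic equation, up to terms of fourth order,
just says that the entries of this matrix add up to zero.
The same proof establishes that the two curves are analytic.
\end{abstract}

\section{Introduction}

Chains of linearly coupled oscillators serve as models both for crystals and for traffic.
The chain of equal masses is solved by Fourier analysis \cite{AM},
and the study of disordered chains goes back to Dyson \cite{Dyson}.
In car-following models \cite{CHM} the force depends on relative velocities,
and the reaction of one driver to another need not be reciprocated.

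For flocks of identical agents, periodic boundary conditions make the coupling matrices circulant.
This was used to find the signal velocity in \cite{CVH} and to study transients in \cite{CV}.
Next nearest neighbors were added in \cite{HCCV},
and Baldivieso and Veerman \cite{BV} treated repeating patterns of two or three types of agent.
Lyons and Veerman \cite{LV} allowed a pattern of any length $p$, repeated $q$ times.
Their main result is about the system
\begin{equation}
\label{eq:system}
\frac{d}{dt}\begin{pmatrix} Z \\ \dot Z \end{pmatrix}
 = \begin{pmatrix} \MZero & \MId \\ G_x L & G_v L \end{pmatrix}
   \begin{pmatrix} Z \\ \dot Z \end{pmatrix},
\end{equation}
where $L$ is the symmetric nearest neighbor Laplacian of the ring,
and the diagonal matrices $G_x$ and $G_v$ hold the weights $g_x^{(k)}>0$ and $g_v^{(k)}\ge 0$.
In general $G_xL$ and $G_vL$ cannot be diagonalized together.
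Nevertheless, \cite[Theorem 5.1]{LV} gives the eigenvalues near $0$, for fixed $p$
and to second order in the wave number,
in terms of only two numbers: the averages of $1/g_x^{(k)}$ and of $g_v^{(k)}/(g_x^{(k)})^2$.

The proof in \cite{LV} is the only one we know of.
It isolates the dependence of a $p\times p$ determinant on the wave number by examining permutations,
and it evaluates a family of tri-diagonal determinants by induction.
From these it extracts four Taylor coefficients and substitutes a power series for the root.
Most of what has been computed cancels in the last step.
Two other methods are standard for related problems without damping.
One passes from the eigenvalue problem to the trace of a product of transfer matrices
(see \cite{KK} for periodic Jacobi matrices) and expands that product,
as is done for layered rods in \cite[Lemma 3.2]{GLG}.
The other applies perturbation theory to a simple eigenvalue of a self-adjoint Floquet matrix \cite{KS}.

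In this paper we prove the theorem of Lyons and Veerman
without cofactor formulas, transfer matrices or eigenvector expansions.
We divide the equation of each agent by its own coupling and distribute the phase evenly over the $p$ agents.
The resulting matrix has row sums and column sums that can be read off at once, and that vanish to second order.
One block elimination then reduces the $p$ equations to their average, with an error of fourth order.

The devices we use are classical.
The change of phase is the usual Bloch substitution \cite{AM}.
Collecting all the rows of a Laplacian into one row is familiar from
treatments of the matrix-tree theorem \cite[Section 5.6]{Stanley},
and the elimination is Schur's determinant formula.
The two curves are separated by the standard blow-up of a node.
Our contribution is to notice that, after the division,
these leave a scalar equation that already contains both terms of the expansion.

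Section \ref{sec:systems} defines the characteristic polynomial.
Section \ref{sec:stable} records a short proof of stability for positive weights, which is not needed later.
The whole proof of the main result consists of Proposition \ref{prop:average} in Section \ref{sec:average}
and Theorem \ref{thm:main} in Section \ref{sec:roots}.
In Section \ref{sec:examples} we check the result for small $p$ and extend it to symmetric couplings of longer range.

\section{Periodic Nearest Neighbor Systems}
\label{sec:systems}

We begin with the equations of motion.
There are $N=pq$ agents, indexed by $k$ modulo $N$,
and $z_k$ is the displacement of agent $k$ from its place in the formation.
Throughout the paper the weights depend only on $k$ modulo $p$ and satisfy
\begin{equation}
\label{eq:weights}
 g_x^{(k)}>0, \qquad g_v^{(k)}\ge 0 .
\end{equation}
In coordinates, equation \eqref{eq:system} reads
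\begin{equation}
\label{eq:motion}
 \ddot z_k = -g_x^{(k)}\left(z_k-\tfrac12 z_{k+1}-\tfrac12 z_{k-1}\right)
             -g_v^{(k)}\left(\dot z_k-\tfrac12 \dot z_{k+1}-\tfrac12 \dot z_{k-1}\right).
\end{equation}
This is the case $\rho_{x,\pm1}=\rho_{v,\pm1}=-1/2$ assumed in \cite[Theorem 5.1]{LV}.
We write $\Avg$ for the average over $k=0,\dots,p-1$, and set
\[
 \psi_k(\nu)=g_x^{(k)}+g_v^{(k)}\nu, \qquad
 \Psi(\nu)=\diag\left(\psi_0(\nu),\dots,\psi_{p-1}(\nu)\right).
\]
Let $S_\phi$ be the shift on $\Complex^p$ given by
\[
 S_\phi(z_0,\dots,z_{p-1})=(z_1,\dots,z_{p-1},e^{i\phi}z_0),
\]
so that $S=S_0$ is a cyclic permutation matrix. Define
\begin{equation}
\label{eq:P}
 M_\phi(\nu)=\nu^2\MId+\Psi(\nu)\left(\MId-\tfrac12S_\phi-\tfrac12S_\phi^{-1}\right),
 \qquad P_\phi(\nu)=\det M_\phi(\nu).
\end{equation}
Then $P_\phi$ is monic of degree $2p$. It is the polynomial of \cite[Corollary 2.2]{LV}.
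For completeness we recall how it arises.

\begin{Proposition}
The characteristic polynomial of the system \eqref{eq:system} is the product of the polynomials $P_\phi$
over $\phi=2\pi m/q$, $m=0,\dots,q-1$.
\end{Proposition}
\begin{proof}
The characteristic polynomial is $\det\left(\nu^2\MId-(G_x+\nu G_v)L\right)$.
Translation by $p$ splits $\Complex^N$ into the $q$ eigenspaces $\{z: z_{k+p}=e^{i\phi}z_k\}$.
Each of these is invariant under $G_x+\nu G_v$ and under translation by $1$.
In the coordinates $z_0,\dots,z_{p-1}$ these two maps are $\Psi(\nu)$ and $S_\phi$.
\end{proof}

\section{Stability for Positive Weights}
\label{sec:stable}

The roots near $0$ are of most interest when the system is stable.
Stability is addressed in \cite[Theorem 3.2]{LV} when $G_v$ is a multiple of $G_x$.
The usual passivity argument of network theory shows that this restriction is unnecessary.

\begin{Proposition}
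If all $g_x^{(k)}$ and $g_v^{(k)}$ are positive and $\phi$ is real,
then every non-zero root of $P_\phi$ has negative real part.
\end{Proposition}
\begin{proof}
Suppose that $M_\phi(\nu)z=0$ with $z\ne0$, $\nu\neq0$ and $\Re(\nu)\ge0$.
Then $\Psi(\nu)$ is invertible. Since $S_\phi$ is unitary,
\[
 0=\frac1\nu\, z^*\Psi(\nu)^{-1}M_\phi(\nu)z
  =\sum_{k=0}^{p-1}\frac{|z_k|^2}{g_v^{(k)}+g_x^{(k)}/\nu}+\frac{\|z-S_\phi z\|^2}{2\nu}.
\]
We have $\Re(1/\nu)\ge0$, so the sum has positive real part and the last term has non-negative real part.
This is a contradiction.
\end{proof}

\section{Characteristic Polynomial as an Average}
\label{sec:average}

Let $\theta=\phi/p$ be the phase per agent.
We treat $\nu$ and $\theta$ as small complex variables.
The symbol $O_n$ stands for a function, analytic near $(\nu,\theta)=(0,0)$,
whose Taylor series has no terms of total degree less than $n$.

\begin{Proposition}
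\label{prop:average}
There is a function $E$, analytic and non-zero near $(0,0)$, such that
\begin{equation}
\label{eq:average}
 P_{p\theta}(\nu)=E(\nu,\theta)\left[\,\nu^2\Avg\left(\frac1{\psi_k(\nu)}\right)+1-\cos\theta+O_4\right].
\end{equation}
\end{Proposition}
\begin{proof}
The matrix $U=\diag(1,e^{i\theta},\dots,e^{i(p-1)\theta})$ commutes with $\Psi$
and satisfies $U^{-1}S_{p\theta}U=e^{i\theta}S$.
So $P_{p\theta}=\det\Psi\cdot\det K$, where
\[
 K=\Psi^{-1}U^{-1}M_{p\theta}U=\nu^2\Psi^{-1}+\MId-\tfrac12e^{i\theta}S-\tfrac12e^{-i\theta}S^{-1}.
\]
Because $S$ is a permutation matrix, row $k$ and column $k$ of $K$ have the same sum,
\[
 r_k=\frac{\nu^2}{\psi_k(\nu)}+1-\cos\theta=O_2 .
\]
If $p=1$ we are done. Otherwise, let $K'$ be $K$ with row $0$ and column $0$ deleted.
At $(0,0)$ the equation $K'u=0$ says that $0,u_1,\dots,u_{p-1},0$ is an arithmetic progression, which forces $u=0$.
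Hence $K'$ has an analytic inverse near $(0,0)$.

Add all the other rows of $K$ to row $0$, and then all the other columns to column $0$.
With $r=(r_1,\dots,r_{p-1})^T$, this and block elimination give
\[
 \det K=\det\begin{pmatrix} p\Avg(r_k) & r^T\\ r & K'\end{pmatrix}
       =\det K'\cdot\left(p\Avg(r_k)-r^T(K')^{-1}r\right).
\]
The term $r^T(K')^{-1}r$ is $O_4$, since every entry of $r$ is $O_2$.
Take $E=p\det\Psi\det K'$.
\end{proof}

\section{The Two Roots Near 0}
\label{sec:roots}

We can now prove the main result, which is Theorem 5.1 of \cite{LV}
together with the existence and analyticity of the curves that are expanded there.

\begin{Theorem}[Lyons and Veerman]
\label{thm:main}
Fix $p\ge1$ and weights satisfying \eqref{eq:weights}, let $P_\phi$ be as in equation \eqref{eq:P}, and put
\[
 A=\Avg\left(\frac1{g_x^{(k)}}\right),\qquad
 B=\Avg\left(\frac{g_v^{(k)}}{\big(g_x^{(k)}\big)^2}\right).
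\]
Then $0$ is a root of $P_0$ of multiplicity exactly two.
For small $\phi$, the roots of $P_\phi$ near $0$ are given by two analytic functions $\gamma_\pm(\phi)$ with
\[
 \gamma_\pm(0)=0,\qquad
 \gamma_\pm'(0)=\pm\frac{i}{p\sqrt{2A}},\qquad
 \gamma_\pm''(0)=-\frac{B}{2(pA)^2}.
\]
That is,
\begin{equation}
\label{eq:main}
 \gamma_\pm(\phi)=\pm\frac{i}{\sqrt{2A}}\left(\frac\phi p\right)
   -\frac{B}{(2A)^2}\left(\frac\phi p\right)^2+O(\phi^3).
\end{equation}
\end{Theorem}
\begin{proof}
Since $\Avg(1/\psi_k(\nu))=A-B\nu+O(\nu^2)$, the bracket in equation \eqref{eq:average} is
\begin{equation}
\label{eq:F}
 F(\nu,\theta)=A\nu^2+\tfrac12\theta^2-B\nu^3+O_4 .
\end{equation}
As $A>0$, setting $\theta=0$ shows that the root of $P_0$ at $0$ is exactly double.

Now substitute $\nu=\theta w$. Every monomial in the remainder becomes divisible by $\theta^4$, so
\[
 \theta^{-2}F(\theta w,\theta)=Aw^2+\tfrac12-B\theta w^3+\theta^2R(w,\theta),
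\]
where $R$ is analytic for bounded $w$ and small $\theta$.
At $\theta=0$ the right side has the two simple zeros $w=\pm i/\sqrt{2A}$.
By the implicit function theorem they continue to analytic zeros $w_\pm(\theta)$, and
\[
 w_\pm'(0)=\frac{B\,w_\pm(0)^3}{2A\,w_\pm(0)}=-\frac{B}{(2A)^2}.
\]
Thus $\gamma_\pm(\phi)=(\phi/p)\,w_\pm(\phi/p)$ are roots of $P_\phi$ that satisfy equation \eqref{eq:main}.
They are distinct for small $\phi\ne0$.
By continuity of roots $P_\phi$ has only two roots near $0$, so there are no others.
\end{proof}

To interpret the result, set
\[
 c_1=p\,|\gamma_\pm'(0)|=\frac1{\sqrt{2A}},\qquad
 c_2=\frac{p^2}2\,|\gamma_\pm''(0)|=\frac{B}{(2A)^2}.
\]
A mode with eigenvalue $\gamma_\pm(p\theta)$ satisfies, for every integer $\mu$,
\[
 z_{k+p\mu}(t)=z_k(0)\,\exp\big(i\theta(p\mu\pm c_1t)\big)\,\exp\big((-c_2\theta^2+O(\theta^3))\,t\big).
\]
So $c_1$ is the velocity of long waves, in agents per unit time, and $c_2$ measures their damping.

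\begin{Remark}
As in \cite{LV}, the theorem concerns $\phi\to0$ with $p$ fixed.
We make no claim of uniformity in $p$, nor about the flocks on the line with $q=1$ that are simulated there.
\end{Remark}

\section{Examples}
\label{sec:examples}

The two smallest cases can be checked directly.
For $p=1$ we have $P_\phi(\nu)=\nu^2+(g_x+g_v\nu)(1-\cos\phi)$.
The quadratic formula gives the roots $\pm i\sqrt{g_x/2}\,\phi-g_v\phi^2/4+O(\phi^3)$,
which is equation \eqref{eq:main} with $A=1/g_x$ and $B=g_v/g_x^2$.
For $p=2$ we have
\[
 P_{2\theta}(\nu)=(\nu^2+\psi_0)(\nu^2+\psi_1)-\psi_0\psi_1\cos^2\theta
  =2\psi_0\psi_1\left[\nu^2\Avg\left(\frac1{\psi_k}\right)+\frac{\sin^2\theta}2+\frac{\nu^4}{2\psi_0\psi_1}\right].
\]
This has the form \eqref{eq:average}, because $\frac12\sin^2\theta=1-\cos\theta+O(\theta^4)$.

We end with a system that is not tri-diagonal.
Fix $\beta_1>0$ and $\beta_2,\dots,\beta_n\ge0$, the same for all agents.
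In equation \eqref{eq:motion}, replace the nearest neighbor difference by
\[
 \sum_{j=1}^n\beta_j\left(z_k-\tfrac12z_{k+j}-\tfrac12z_{k-j}\right),
\]
and do the same for the velocities.
The factor $\MId-\frac12S_\phi-\frac12S_\phi^{-1}$ in equation \eqref{eq:P}
then becomes $\sum_j\beta_j(\MId-\frac12S_\phi^j-\frac12S_\phi^{-j})$.

\begin{Corollary}
For this system, with $p$ fixed and weights satisfying \eqref{eq:weights},
$P_0$ has a double root at $0$ which splits into two analytic curves.
They satisfy equation \eqref{eq:main} with $\phi/p$ replaced by $\sigma\phi/p$,
where $\sigma=\big(\sum_j j^2\beta_j\big)^{1/2}$.
\end{Corollary}
\begin{proof}
In the proof of Proposition \ref{prop:average}, the row and column sums are now
$r_k=\nu^2/\psi_k(\nu)+\sum_j\beta_j(1-\cos j\theta)$, which are still $O_2$.
At $(0,0)$ we have $u^*Ku=\frac12\sum_j\beta_j\|u-S^ju\|^2$, and this is positive unless $u$ is constant.
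Restricting to $u_0=0$ shows that $K'$ is positive definite there, hence invertible.
The same elimination therefore gives equation \eqref{eq:F} with $\sigma\theta$ in place of $\theta$,
and the proof of Theorem \ref{thm:main} applies in the variable $\sigma\theta$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AM}
N. W. Ashcroft and N. D. Mermin.
\emph{Solid State Physics}.
Holt, Rinehart and Winston, 1976.

\bibitem{BV}
P. E. Baldivieso and J. J. P. Veerman.
Stability conditions for coupled autonomous vehicles formations.
arXiv:1902.06873, 2019.

\bibitem{CV}
C. E. Cantos and J. J. P. Veerman.
Transients in the synchronization of oscillator arrays.
arXiv:1308.4919, 2013.

\bibitem{CVH}
C. E. Cantos, J. J. P. Veerman, and D. K. Hammond.
Signal velocity in oscillator arrays.
arXiv:1307.7143, 2013.

\bibitem{CHM}
R. E. Chandler, R. Herman, and E. W. Montroll.
Traffic dynamics: studies in car following.
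\emph{Operations Research}, 6(2):165--184, 1958.

\bibitem{Dyson}
F. J. Dyson.
The dynamics of a disordered linear chain.
\emph{Physical Review}, 92:1331--1338, 1953.

\bibitem{GLG}
J. Gonz\'alez-Carbajal, M. Lemm, and J. Garcia-Suarez.
On the lowest-frequency bandgap of 1D phononic crystals.
arXiv:2310.05662, 2023.

\bibitem{HCCV}
J. Herbrych, A. G. Chazirakis, N. Christakis, and J. J. P. Veerman.
Dynamics of locally coupled agents with next nearest neighbor interaction.
arXiv:1506.07381, 2015.

\bibitem{KK}
E. Korotyaev and I. V. Krasovsky.
Spectral estimates for periodic Jacobi matrices.
arXiv:math/0205319, 2002.

\bibitem{KS}
E. Korotyaev and N. Saburova.
Effective masses for Laplacians on periodic graphs.
arXiv:1502.02989, 2015.

\bibitem{LV}
R. Lyons and J. J. P. Veerman.
Linear nearest neighbor flocks with all distinct agents.
\emph{European Physical Journal B}, 94, 2021.
doi:10.1140/epjb/s10051-021-00163-2.
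Our references are to the version arXiv:2102.09020.

\bibitem{Stanley}
R. P. Stanley.
\emph{Enumerative Combinatorics}, Volume 2.
Cambridge University Press, 1999.

\end{thebibliography}

\end{document}
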